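# Beyond 1−1/e for the Joint Optimization of Caching and Recommendation with Imperfect Substitutes

Claude

*Autonomous unpublished manuscript*

***Abstract*—When a requested content is missing from an edge cache, a provider can recommend up to $N$ cached substitutes and hope for a "soft cache hit". Jointly choosing what to cache and what to recommend is known to be approximable within $1-1/e$. We show that this factor can be beaten whenever $N\ge2$ and substitutes are accepted with probabilities that are arbitrary but at most some $\theta<1$. The improvement is governed by an explicit constant $\rho(N,\theta)$. For a single cache, a deterministic polynomial algorithm earns, up to an arbitrarily small error, a fraction $\rho$ of the soft hits plus a fraction $1-1/e$ of the direct hits of any solution. Rebalancing the two fractions gives an overall ratio above $1-1/e$, for example $0.739$ when $N\ge5$ and $\theta\le1/2$. For every $\theta>0$, exceeding $\rho$ is NP-hard. The bounds meet when $N=2$ and $\theta\le1/2$, where the threshold is $1-2/e^2$. They also meet when $\theta$ is small in terms of $N$, and in the limit where direct hits are negligible. Finally, we beat $1-1/e$ in femto-caching networks in which each user reaches a bounded number of caches.**

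## I. Introduction

An edge cache holds a small part of the catalogue, so many requests miss it. A provider that also controls the recommender can recover some of these requests by proposing related contents that are stored locally. Accepted proposals are known as *soft cache hits* [2].

Costantini, Spyropoulos, Giannakas and Sermpezis [1] studied the joint design of caches and recommendations when at most $N$ contents can be proposed per request. They proved that the hit ratio is monotone submodular in the placement once the recommendations are optimized. Their greedy algorithm therefore achieves $1-1/e\approx0.632$ for one cache [1, Theorem 3] and $1/2$ for a network. A constant ratio for a different joint objective appears in [3]. General algorithms for matroid constraints raise the network ratio to $1-1/e$ [4], and do so deterministically up to an arbitrarily small loss [5]. The problem contains maximum coverage, so $1-1/e$ cannot be improved over all instances [6]. Curvature bounds [7] do not help either, since the curvature can equal one.

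Better ratios are known for two special structures. Without soft hits, femto-caching with at most $d$ caches per user admits the ratio $1-(1-1/d)^d$ [8]. Without direct hits, and with all nonzero acceptance probabilities *equal*, the single-cache problem is a concave coverage problem. Barman, Fawzi and Fermé [9] determined the approximability of such problems, and [10] gives a faster algorithm. The work [9] is the closest to ours. Its analysis depends on a request's value being a function of the *number* of selected contents that serve it, which fails when the probabilities differ. Unequal weights are understood for a different objective, the *sum* of the $N$ largest weights. There the relevant constant is $1-N^Ne^{-N}/N!$ [11], [12].

We treat the model of [1] with unequal probabilities and with direct hits. Let $\theta$ bound the acceptance probability of every substitute, let $\xi_t$ denote a Poisson variable of mean $t$, and define

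$$\delta_N=\frac{N^Ne^{-N}}{N!},\qquad \sigma_N(\theta)=\sum_{l=0}^{N-1}(1-\theta)^l\Pr(\xi_1>l),$$

$$\rho=\rho(N,\theta)=\min\{1-\delta_N,\ \sigma_N(\theta)\}.\tag{1}$$

The contributions are as follows. All algorithmic ratios hold up to an arbitrarily small $\varepsilon$.

- For one cache and $\theta<1$, we raise the guarantee on soft hits from $1-1/e$ to $\rho$, while keeping $1-1/e$ on direct hits. For $N\ge2$, trading one against the other gives an overall ratio above $1-1/e$ (Theorem 1 and Corollary 3).
- For $\theta>0$, no ratio above $\rho$ is possible unless P = NP (Theorem 2, by a reduction from [9]). This settles the threshold when $N=2$ and $\theta\le1/2$, when $\theta\le\delta_N/N$, and in the limit of negligible direct hits. In the other cases with $N\ge2$ and $\theta<1$, a gap remains.
- For $N\ge2$, $\theta<1$ and any bound $d$ on the number of caches per user, we beat $1-1/e$ in the network problem (Theorem 4).

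The algorithm combines a linear program with pipage rounding [14], as in [8], [9]. We also borrow the comparison of Bernoulli with Poisson variables from [9], [12], and the use of discrete Hessians from Dughmi, Roughgarden and Yan [13]. The main new steps are a log-convexity property of the miss probability (Lemma 2) and a sharp inequality for lists with unequal probabilities (Lemma 3).

## II. Problem Setup

We use the model of [1], with the request probabilities normalized over all users. All input data are rational.

### A. Network and Caching Model

The catalogue $\mathcal K$ has $K$ contents of equal size. There are $M$ caches, each of capacity $C$, where $1\le C\le K$. User $i$ reaches a nonempty set $\mathcal M_i$ of at most $d$ caches. A placement $X=(x_{nm})$ has $x_{nm}=1$ if cache $m$ stores content $n$. We write $A_i(X)$ for the set of contents stored in the caches of $\mathcal M_i$.

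### B. Content Model

A request $r=(i,k)$, by user $i$ for content $k$, occurs with probability $p_r$, where $\sum_rp_r=1$. If content $n$ is offered, the user accepts it with probability $u_{rn}$, independently of other offers. We call $u_{rn}$ the utility of $n$, and assume

$$u_{rk}=1,\qquad 0\le u_{rn}\le\theta\quad(n\ne k).$$

The unrestricted model is $\theta=1$. The experiments in [1] use $\theta=1/2$.

### C. Recommendation-driven Content Access Model

At most $N$ available contents are offered per request, and it is optimal to offer those of largest utility [1, Lemma 2]. When the set $A$ is available, the hit probability is

$$f_r(A)=\max_{B\subseteq A,\ |B|\le N}\Big\{1-\prod_{n\in B}(1-u_{rn})\Big\}.$$

The cache hit ratio is $F(X)=\sum_{r=(i,k)}p_rf_r(A_i(X))$. We split it as $F=F_{\rm dir}+F_{\rm soft}$, where $F_{\rm dir}$ collects the requests with $k\in A_i(X)$.

Each $f_r$ is monotone submodular, and so is $F$ as a function of the set of stored (content, cache) pairs [1, Lemma 3, Theorem 1, Corollary 4]. For $a\in[0,1]^K$, let $\hat f_r(a)$ be the expectation of $f_r$ when each content $n$ is available independently with probability $a_n$. This is the *multilinear extension*. For a submodular function it is concave along nonnegative directions and convex along differences of two unit vectors [4].

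**TABLE I. Important Notation**

| Symbol | Meaning |
|---|---|
| $N$ | Maximum number of recommendations |
| $\theta$ | Upper bound on the utility of a substitute |
| $d$ | Maximum number of caches per user |
| $\mathrm{OPT}$ | Largest feasible value of $F$ |
| $\mathrm{POP}$ | Largest feasible value of $F_{\rm dir}$ |
| $\pi_l(t)$ | $\Pr(\xi_t=l)=e^{-t}t^l/l!$ |

Storing the most requested content in every cache shows that $\mathrm{OPT}\ge1/K$.

## III. Problem Formulation and Algorithms

### A. Joint Optimization for a Single Cache

Since $F$ already includes the best recommendations, the joint problem takes the following form.

**Optimization Problem 1** (Single Cache). *With $M=1$ and any number of users, maximize $F(X)$ subject to $\sum_nx_{n1}\le C$ and $x_{n1}\in\{0,1\}$.*

We state the relaxation for a general network, so that it can be reused in Section III-D. A *list* for $r=(i,k)$ is either $\{k\}$ or a *soft list*, that is, a set $B\subseteq\mathcal K\setminus\{k\}$ with $|B|\le N$. Given weights $\alpha,\beta\in[0,1]$, put $v_r(\{k\})=\alpha$, and $v_r(B)=\beta f_r(B)$ for soft lists. The relaxation chooses a fractional placement $x$ and, for each request, a distribution $\mu_r$ over lists:

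$$\begin{aligned}
\text{maximize}\quad&\sum_rp_r\,\mathbb E_{B\sim\mu_r}v_r(B)\\
\text{s.t.}\quad&a_{rn}:=\Pr_{B\sim\mu_r}(n\in B)\le\sum_{m\in\mathcal M_i}x_{nm}&&\forall\, r=(i,k),\ n,\\
&\sum_nx_{nm}=C\quad\forall m,\qquad 0\le x_{nm}\le1.
\end{aligned}\tag{2}$$

For every feasible placement $X^*$, the optimum of (2) is at least $\alpha F_{\rm dir}(X^*)+\beta F_{\rm soft}(X^*)$. To see this, use the best lists under $X^*$, choosing $\{k\}$ for direct hits, and fill any spare capacity arbitrarily.

**Lemma 1.** *In deterministic time polynomial in the input size and $1/\varepsilon$, one can find a feasible solution of (2) within $\varepsilon/K$ of the optimum, together with a feasible placement $X$ such that*

$$F(X)\ge\sum_rp_r\hat f_r(b_r),\qquad b_{rn}=1-\prod_{m\in\mathcal M_i}(1-x_{nm}).\tag{3}$$

*Proof.* For each request, build a layered acyclic graph that scans the contents $n\ne k$, with a "take" arc and a "skip" arc at each step. A node records the number of contents taken, at most $\min(N,K)$, and the product of their refusal probabilities. After each multiplication, round the product up to a multiple of $1/\lceil4K^2/\varepsilon\rceil$. Add one separate path for $\{k\}$.

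Paths correspond to lists, and the last node of a path determines $f_r(B)$ within $\varepsilon/(4K)$. Approximate $\alpha$ and $\beta$ by rationals to the same accuracy. Every list value is then off by at most $\varepsilon/(2K)$. Distributions over paths correspond to unit flows, and both the marginals and the rounded objective are linear in the flow. Solving this polynomial-size linear program proves the first claim.

The right side of (3) is the multilinear extension of $F$ at $x$. It can be evaluated exactly: scan the contents by decreasing utility, and maintain for each $j$ the probability that $j$ offers have been made and all refused. While some cache has two fractional entries, shift mass between them until one becomes integral. By convexity, one of the two directions does not decrease the extension. After at most $KM$ such pipage steps the placement is integral. □

**Algorithm 1** Joint Caching and Recommendation by List Relaxation

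**Input:** an instance, weights $\alpha,\beta$, accuracy $\varepsilon$

1. Solve (2) within $\varepsilon/K$ as in Lemma 1.
2. Round $x$ to a placement $X$ as in Lemma 1.
3. For each request, recommend the (at most) $N$ available contents of largest utility.

### B. Approximation Guarantee for Problem 1

Assume $\theta<1$, fix a request for content $k$, and drop the index $r$. For $n\ne k$, write $z_n=1-u_n>0$.

In the analysis we let a substitute appear in several copies, each of which can be offered separately. For a vector $\nu=(\nu_n)_{n\ne k}$ of multiplicities, let $h(\nu)$ be the product of the $N$ smallest refusal probabilities among the copies, padded with ones if there are fewer than $N$ copies. Define

$$H(a)=\mathbb E\,h(\nu),\qquad \nu_n\sim\text{Poisson}(a_n)\text{ independently}.$$

**Lemma 2.** *The function $\log H$ is convex on the nonnegative orthant. Moreover, for $a\in[0,1]^K$,*

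$$\hat f(a)\ge1-(1-a_k)H(a_{-k}),\tag{4}$$

*where $a_{-k}$ omits coordinate $k$.*

*Proof.* See Appendix A. □

Convexity reduces the analysis of a distribution over lists to that of one list. Let $\mathbf 1_B$ be the indicator vector of $B$.

**Lemma 3.** *Every soft list $B$ satisfies $1-H(\mathbf 1_B)\ge\rho f(B)$.*

*Proof.* See Appendix B. □

The constant in Lemma 3 is sharp. One content of utility $\theta$ gives the ratio $\sigma_N(\theta)$, and $N$ contents of equal, vanishing utility give $1-\delta_N$. The lemma says that no list of unequal utilities is worse than both.

It remains to account for direct hits. Call $(\alpha,\beta)\in[0,1]^2$ *admissible* if, for every request, every soft list $B$ and every $y\in[0,1]$,

$$1-yH(y\mathbf 1_B)\ge\alpha(1-y)+\beta yf(B).\tag{5}$$

**Lemma 4.** *For each $\tau\in[0,1]$, the pair*

$$\alpha_\tau=1-e^{-1-\tau},\qquad\beta_\tau=(1-\tau^2/2)\,\rho$$

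*is admissible. The pair $(\rho,\rho)$ is admissible if*

$$\theta\le\delta_N/N,\qquad\text{or}\qquad N=2\text{ and }\theta\le1/2.\tag{6}$$

*Proof.* See Appendix C. □

**Lemma 5.** *If $(\alpha,\beta)$ is admissible and $\mu$ is a distribution over lists with marginals $a$, then $\hat f(a)\ge\mathbb E_\mu v(B)$.*

*Proof.* Let $y=1-a_k$. If $y=0$, then $\hat f(a)=1\ge\alpha$. Otherwise, let $\mathbb E'$ denote expectation conditional on $B$ being soft, so that $a_{-k}=\mathbb E'[y\mathbf 1_B]$. Using (4), the convexity of $H$, and (5) in turn,

$$\hat f(a)\ge\mathbb E'\big[1-yH(y\mathbf 1_B)\big]\ge\alpha(1-y)+\beta y\,\mathbb E'f(B)=\mathbb E_\mu v(B).\qquad\square$$

**Theorem 1** (Approximation Guarantee). *Consider Problem 1 with $\theta<1$, and let $\tau\in[0,1]$ and $\varepsilon>0$. Algorithm 1 with weights $(\alpha_\tau,\beta_\tau)$ runs in deterministic time polynomial in the input size and $1/\varepsilon$. For every feasible $X^*$, its output satisfies*

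$$F(X)\ge(1-e^{-1-\tau})F_{\rm dir}(X^*)+\Big(1-\frac{\tau^2}2\Big)\rho\,F_{\rm soft}(X^*)-\varepsilon\,\mathrm{OPT}.\tag{7}$$

*If (6) holds, the weights $(\rho,\rho)$ give $F(X)\ge(\rho-\varepsilon)\mathrm{OPT}$.*

*Proof.* With one cache, $b_{rn}=x_{n1}\ge a_{rn}$. By (3), monotonicity and Lemmas 4 and 5, $F(X)$ is at least the value of the computed solution of (2). That value is at least $\alpha F_{\rm dir}(X^*)+\beta F_{\rm soft}(X^*)-\varepsilon/K$, and $1/K\le\mathrm{OPT}$. □

### C. Hardness of Approximation

We use the following result of Barman, Fawzi and Fermé [9, Theorem 4]. Let $\varphi$ be a nondecreasing concave function on the nonnegative integers, with $\varphi(0)=0$, $\varphi(1)=1$ and $\varphi(j)=o(j)$. Given a set system and an integer $C$, consider choosing a family $S$ of $C$ sets to maximize $\mathrm{val}(S)=\sum_o\varphi(|S|_o)$, where $|S|_o$ counts the chosen sets containing element $o$. It is NP-hard to approximate this problem within any constant larger than

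$$\alpha_\varphi=\inf_{j\in\{1,2,\dots\}}\frac{\mathbb E\varphi(\xi_j)}{\varphi(j)}.$$

**Theorem 2.** *Fix $N\ge1$, $\theta\in(0,1]$ and $\varepsilon,\eta>0$. Approximating Problem 1 within $\rho(N,\theta)+\varepsilon$ is NP-hard, even with one user and $\mathrm{POP}\le\eta\,\mathrm{OPT}$.*

*Proof.* We may assume $\eta\le\varepsilon/4$. For $u\in(0,\theta]$, let $\varphi(j)=(1-(1-u)^{\min(j,N)})/u$. The ratio defining $\alpha_\varphi$ equals $\sigma_N(u)$ at $j=1$. At $j=N$, it tends to $\mathbb E\min(\xi_N,N)/N=1-\delta_N$ as $u\to0$. We can therefore fix a rational $u$ with $\alpha_\varphi\le\rho+\varepsilon/4$.

Take a coverage instance with $n_0$ elements and optimum $\mathrm{val}^*\ge1$. Create one content per set, which is never requested. Create $R=\lceil C/(u\eta)\rceil$ contents per element, each requested with probability $1/(n_0R)$. For such a request, the sets containing the element have utility $u$, and all other substitutes have utility zero. A placement $X$ that stores the family of sets $S$ satisfies

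$$\frac u{n_0}\mathrm{val}(S)\le F(X)\le\frac u{n_0}\mathrm{val}(S)+\frac C{n_0R}.$$

In addition,

$$\mathrm{POP}\le\frac C{n_0R}\le\eta\,\frac u{n_0}\mathrm{val}^*\le\eta\,\mathrm{OPT}.$$

A $(\rho+\varepsilon)$-approximate placement thus gives $\mathrm{val}(S)\ge(\rho+\varepsilon-\eta)\mathrm{val}^*\ge(\alpha_\varphi+\varepsilon/2)\mathrm{val}^*$. Padding $S$ to $C$ sets does not lower its value. □

**Corollary 3.** *Fix $N$ and $\theta\in(0,1]$. For every $\varepsilon>0$, the following hold for Problem 1.*

1. *If $N\ge2$ and $\theta<1$, there is a polynomial $(\gamma-\varepsilon)$-approximation, where*
$$\gamma=\max_{0\le\tau\le1}\min\{\alpha_\tau,\beta_\tau\}>1-1/e.$$
*If $N=1$ or $\theta=1$, no constant above $1-1/e$ is achievable unless P = NP.*
2. *Under (6), the ratio $\rho-\varepsilon$ is achievable and $\rho+\varepsilon$ is NP-hard.*
3. *If $\theta<1$ and $\eta>0$, then on instances with $\mathrm{POP}\le\eta\,\mathrm{OPT}$ the ratio $\rho-\eta/e-\varepsilon$ is achievable and $\rho+\varepsilon$ is NP-hard.*

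*Proof.* We have $\delta_1=1/e$ and $\delta_{N+1}/\delta_N=(1+1/N)^N/e<1$. The first term of $\sigma_N(\theta)$ is $1-1/e$. Hence $\rho>1-1/e$ if $N\ge2$ and $\theta<1$, and $\rho=1-1/e$ otherwise. In the former case, both $\alpha_\tau$ and $\beta_\tau$ exceed $1-1/e$ for small $\tau>0$. Parts 1 and 2 now follow from Theorems 1 and 2. For part 3, setting $\tau=0$ in (7) gives $F(X)\ge(\rho-\varepsilon)\mathrm{OPT}-\mathrm{POP}/e$. □

### D. Joint Optimization: Multi-User Multi-Cache

**Optimization Problem 2** (Femto-caching Network). *Maximize $F(X)$ subject to $\sum_nx_{nm}\le C$ for every cache $m$, and $x_{nm}\in\{0,1\}$.*

Rounding can now place the same content in several caches of one user. We show that a fraction

$$\lambda_d=1-e(1-1/d)^d\in(0,1]$$

of the gain over $1-1/e$ survives this duplication.

**Theorem 4.** *Consider Problem 2 with $\theta<1$ and at most $d$ caches per user. Let $(\alpha,\beta)$ be admissible, and put*

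$$\alpha'=(1-\lambda_d)(1-1/e)+\lambda_d\alpha,\qquad\beta'=(1-\lambda_d)(1-1/e)+\lambda_d\beta.$$

*For every feasible $X^*$, the output of Algorithm 1 with weights $(\alpha',\beta')$ satisfies*

$$F(X)\ge\alpha'F_{\rm dir}(X^*)+\beta'F_{\rm soft}(X^*)-\varepsilon\,\mathrm{OPT}.$$

*In particular, for $N\ge2$ the ratio $1-1/e+\lambda_d\big(\gamma-(1-1/e)\big)-\varepsilon$ is achievable. Under (6), $\gamma$ may be replaced by $\rho$.*

*Proof.* See Appendix D. □

When $\theta=0$, the pair $(1,1)$ is admissible, and Theorem 4 recovers the ratio $1-(1-1/d)^d$ of [8]. Some dependence on $d$ is unavoidable. For $\theta=0$ and $C=1$, Problem 2 includes welfare maximization with explicit coverage valuations, with contents as bidders and caches as items. That problem is NP-hard to approximate within any constant above $1-1/e$ [15].

## IV. Numerical Values of the Guarantees

Table II evaluates the formulas above. The first row uses the weights $(\rho,\rho)$, and the others use the stated $\tau$. Guarantees are rounded down and hardness bounds are rounded up. The best previous guarantee we know for every row is $1-1/e\approx0.632$.

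**TABLE II. Approximation Ratios**

| $N$ | $\theta$ | $\tau$ | Single cache | NP-hard above | Network, $d=2$ |
|---|---|---|---|---|---|
| $2$ | $1/2$ | n/a | $1-2/e^2\approx0.729$ | $1-2/e^2$ | $0.663$ |
| $3$ | $1/2$ | $0.325$ | $0.734$ | $0.776$ | $0.664$ |
| $\ge5$ | $1/2$ | $0.345$ | $0.739$ | $0.787$ | $0.666$ |
| $\ge20$ | $1/4$ | $0.495$ | $0.775$ | $0.885$ | $0.677$ |

These are worst-case bounds. We make no claim about performance on traces, and solving (2) costs considerably more than running the greedy algorithm.

## V. Conclusion

Assuming P ≠ NP, the factor $1-1/e$ is optimal for joint caching and recommendation at a single cache only when one recommendation is shown or substitutes may be perfect. Otherwise it can be improved, and part of the improvement carries over to networks of bounded degree. For a single cache and $0<\theta<1$, the best possible factor on soft hits is the constant (1). Two questions remain open: the exact overall threshold when direct hits matter and (6) fails, and the exact dependence on $d$.

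## Appendix A: Proof of Lemma 2

Let $D_nh(\nu)=h(\nu+e_n)-h(\nu)$, where $e_n$ is a unit vector. Since $h$ is bounded, we may differentiate the Poisson series term by term. This gives $\partial_nH=\mathbb E\,D_nh$ and $\partial_n\partial_{n'}H=\mathbb E\,D_nD_{n'}h$, including when $n=n'$.

Fix $\nu$. Let $s\le t$ be its $(N-1)$-th and $N$-th smallest refusal probabilities after padding. For $N=1$, set $s=0$ and read $\min(z/s,1)$ as $1$. Define

$$g_n=\min(z_n/t,1),\qquad c_n=\frac t{\min\{\max(z_n,s),t\}}-1\ge0.$$

Then $h(\nu+e_n)=h(\nu)g_n$.

Suppose $z_n\le z_{n'}$. The two smallest of $s,t,z_n,z_{n'}$ have product $\min(z_n,t)\min(z_{n'},s)$. For $N\ge2$ this gives the first equality below, and for $N=1$ that equality is immediate:

$$h(\nu+e_n+e_{n'})=h(\nu)\,g_n\min(z_{n'}/s,1)=h(\nu)\,g_ng_{n'}(1+c_{n'}).$$

Since $c_n$ is nonincreasing in $z_n$, we have $c_{n'}=\min(c_n,c_{n'})$. Hence, for all $n,n'$,

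$$D_nD_{n'}h=h\,\big[(1-g_n)(1-g_{n'})+g_ng_{n'}\min(c_n,c_{n'})\big].\tag{8}$$

The matrix with entries $\min(c_n,c_{n'})=\int_0^\infty\mathbf 1[c_n>\omega]\,\mathbf 1[c_{n'}>\omega]\,d\omega$ is positive semidefinite. For a real vector $w$, put $Q=\sum_nw_n(1-g_n)$. By (8) and the Cauchy–Schwarz inequality,

$$w^{\mathsf T}(\nabla^2H)w\ge\mathbb E[hQ^2]\ge\frac{(\mathbb E[hQ])^2}{\mathbb E h}=\frac{(w^{\mathsf T}\nabla H)^2}H.$$

Thus $\log H$ is convex.

By (8), $h$ is also convex in each coordinate. With the other coordinates fixed, it therefore satisfies $h(j)\ge h(0)+j(h(1)-h(0))$ for all integers $j\ge0$. So replacing a Bernoulli coordinate by a Poisson coordinate of the same mean cannot decrease $\mathbb Eh$. Make this replacement in every coordinate. Since content $k$ is unavailable with probability $1-a_k$, independently of the others, (4) follows. □

## Appendix B: Proof of Lemma 3

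Pad the list with zero utilities and order it so that $\theta\ge u_1\ge\dots\ge u_N\ge0$. Put $z_j=1-u_j$, and define

$$T(s)=\sum_{l<N}\frac{s^l}{l!},\qquad Z(t)=\int_0^tz_{\lceil s\rceil}\,ds,$$

$$V_j=\int_0^je^{-t}\,T(Z(t))\,dt,\qquad W_j=\sum_{i=1}^jz_1\cdots z_{i-1}.$$

Represent the copies of content $j$ by the points of a unit-rate Poisson process in $(j-1,j]$, and offer them in time order. A point at time $t$ is offered exactly when fewer than $N$ points precede it and all of them are refused. This has probability $e^{-t}T(Z(t))$. With $u_{N+1}=0$, summation by parts gives

$$1-H(\mathbf 1_B)=\sum_{j=1}^Nu_j(V_j-V_{j-1})=\sum_{j=1}^N(u_j-u_{j+1})V_j.$$

In the same way, $f(B)=\sum_{j=1}^N(u_j-u_{j+1})W_j$. It therefore suffices to prove

$$V_j\ge\rho W_j\qquad(1\le j\le N).\tag{9}$$

Steps 1 and 2 treat $j=N$, and Step 3 reduces the other cases to it. We write $\delta=\delta_N$.

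**Step 1: a Poisson inequality.** For integers $1\le m\le N$ and $l\ge0$, let

$$\kappa_l(m)=\mathbb E(\xi_m-l)_+-(1-\delta)(m-l)_+-m\,\pi_l(N).$$

We claim that $\Gamma_L(m):=\sum_{l<L}\kappa_l(m)\ge0$ for $1\le L\le N$.

*(Case 1: $L\le m$.)* The largest point probability of $\xi_N$ is $\delta$, so $\pi_l(N)=\pi_{l+1}(N)(l+1)/N\le\delta(l+1)/N$. Also $\mathbb E(\xi_m-l)_+\ge m-l$ and $m-l\ge m(1-l/L)$. Therefore

$$\Gamma_L(m)\ge\delta\sum_{l<L}(m-l)-m\delta\frac{L(L+1)}{2N}\ge m\delta\,\frac{L+1}2\Big(1-\frac LN\Big)\ge0.$$

*(Case 2: $m\le L$.)* For $x\ge1$, let $\psi(x)=(x-L)_+(x-L+1)/(2x)$. For integers $x\ge1$,

$$\sum_{l<L}(x-l)_+=\frac{x(x+1)}2-x\psi(x).$$

The Poisson identity $x\,\pi_x(m)=m\,\pi_{x-1}(m)$ then gives $\Gamma_L(m)=m\,g(m)$, where for real $t\ge0$

$$g(t)=\frac{t+2}2-(1-\delta)\frac{t+1}2-\Pr(\xi_N<L)-\mathbb E\psi(\xi_t+1).$$

The function $\psi$ vanishes on $[1,L]$. On $[L,\infty)$ it is nonnegative and equals $(x-2L+1+L(L-1)/x)/2$. Hence $\psi$ is convex. The second derivative of $\mathbb E\psi(\xi_t+1)$ is an expected second difference of $\psi$, so $g$ is concave.

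Case 1 with $m=L$ gives $g(L)\ge0$. For $0\le i<N$,

$$\frac{\pi_{N+i}(N)}{\pi_{N-1-i}(N)}=\prod_{j=1}^i\frac{N^2}{N^2-j^2}\ge1.$$

Thus $\Pr(\xi_N<N)\le1/2$, and $g(0)=(1+\delta)/2-\Pr(\xi_N<L)\ge0$. By concavity, $g(m)\ge0$. This proves the claim.

Summation by parts now shows that

$$\sum_{l<N}\kappa_l(m)z^l\ge0\qquad(0\le z\le1).\tag{10}$$

**Step 2: $V_N\ge(1-\delta)W_N$ for all $0<z_1\le\dots\le z_N\le1$.**

Let $\Delta=V_N-(1-\delta)W_N$. At the all-ones vector, $V_N=\mathbb E\min(\xi_N,N)=N(1-\delta)$ and $W_N=N$, so $\Delta=0$.

Move from this vector to the given one in stages $m=N,N-1,\dots,1$. In stage $m$, the first $m$ coordinates share a value $z$, which decreases from $z_{m+1}$ to $z_m$, with $z_{N+1}=1$. The other coordinates already have their final values. Since $\int_0^m\pi_l(t)\,dt=\Pr(\xi_m>l)$, during this stage

$$\Delta(z)=\sum_{l<N}\Pr(\xi_m>l)z^l+\int_m^Ne^{-t}T(Z(t))\,dt-(1-\delta)\Big(\sum_{l<m}z^l+wz^m\Big),$$

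where $w$ does not depend on $z$.

Apply the operator $m-z\frac d{dz}$, which annihilates $wz^m$. For $t\ge m$ we have $\partial Z(t)/\partial z=m$ and $Z(t)\ge zt$. The polynomial $T-zT'$ has nonnegative coefficients. So the integral contributes

$$\begin{aligned}
m\int_m^Ne^{-t}(T-zT')(Z(t))\,dt&\ge m\int_m^Ne^{-t}(T-zT')(zt)\,dt\\
&=m\big[e^{-m}T(zm)-e^{-N}T(zN)\big]\\
&=m\sum_{l<N}\big(\pi_l(m)-\pi_l(N)\big)z^l.
\end{aligned}$$

Using $(m-l)\Pr(\xi_m>l)+m\pi_l(m)=\mathbb E(\xi_m-l)_+$ and (10), we obtain

$$m\Delta(z)-z\Delta'(z)\ge\sum_{l<N}\kappa_l(m)z^l\ge0.$$

Hence $z^{-m}\Delta(z)$ does not decrease as $z$ decreases, and $\Delta$ stays nonnegative in every stage.

**Step 3: proof of (9).** Suppose that $j$ is the first index with $V_j<\rho W_j$. Replace $z_{j+1},\dots,z_N$ by $z:=z_j$. This keeps the sequence nondecreasing and does not change $V_i$ or $W_i$ for $i\le j$.

Let $q_i=(V_i-V_{i-1})/(W_i-W_{i-1})$. The choice of $j$ implies $q_j<\rho$. Define

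$$s_0=\frac{z_1+\dots+z_{j-1}}z,\qquad R(s)=z^{-s}\int_0^1e^{-(s+t)}\,T(z(s+t))\,dt\quad(s\ge0).$$

For $t\ge j-1$ we have $Z(t)=z(s_0+t-j+1)$. A change of variable gives $q_i=c\,R(s_0+i-j)$ for all $i\ge j$, where

$$c=\frac{e^{s_0-j+1}z^{s_0}}{z_1\cdots z_{j-1}}=\prod_{l<j}\frac{e^{\zeta_l-1}}{\zeta_l}\,z^{\zeta_l-1},\qquad\zeta_l=\frac{z_l}z\in(0,1].$$

Since $e^{\zeta-1}\ge\zeta$ and $z^{\zeta-1}\ge1$ for $\zeta\in(0,1]$, we have $c\ge1$. Therefore

$$R(s_0)\le q_j<\rho\le\sigma_N(\theta)\le\sigma_N(1-z)=R(0).\tag{11}$$

The function $T$ is log-concave on $[0,\infty)$, because $T'(s)/T(s)=1-s^{N-1}/((N-1)!\,T(s))$ is nonincreasing. The integrand defining $R$ is thus jointly log-concave in $(s,t)$. By Prékopa's theorem that marginals of log-concave functions are log-concave [16], $R$ is log-concave.

Together with (11), this gives $R(s)\le R(s_0)$ for all $s\ge s_0$. So $q_i<\rho$ for every $i\ge j$, and consequently $V_N<\rho W_N\le(1-\delta)W_N$. This contradicts Step 2. □

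## Appendix C: Proof of Lemma 4

By continuity we may assume $0<y<1$. Put $w=1-y$ and $g=1-\rho f(B)\in(0,1]$. Since $H(0)=1$, Lemmas 2 and 3 give $H(y\mathbf 1_B)\le H(\mathbf 1_B)^y\le g^y$. Hence

$$1-yH(y\mathbf 1_B)\ge w+y\rho f(B)-J,\qquad J:=y(g^y-g)\ge0.\tag{12}$$

We bound $J$ in two ways. First, $g^y\le w+yg$. Second, $g^y-g$ is maximized at $g=y^{1/w}$, and $\ln y\le-w-w^2/2$. These facts give

$$J\le wy\rho f(B),\qquad J\le wy^{1/w}\le we^{-1-w/2}.\tag{13}$$

**The pair $(\alpha_\tau,\beta_\tau)$.** The second bound in (13) implies $we^{-1-\tau}\ge Je^{w/2-\tau}\ge J(1+w/2-\tau)$. With the first bound,

$$J-we^{-1-\tau}\le J(\tau-w/2)\le y\rho f(B)\,w(\tau-w/2)_+\le\frac{\tau^2}2\,y\rho f(B).$$

Substituting into (12) proves (5).

**The pair $(\rho,\rho)$ when $\theta\le\delta_N/N$.** Here $f(B)\le N\theta\le\delta_N\le1-\rho$. So $J\le w(1-\rho)$ by (13), and (12) gives (5).

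**The pair $(\rho,\rho)$ when $N=2$ and $\theta\le1/2$.** Let $\delta=2/e^2$. Since $\sigma_2(\theta)\ge3/2-2/e>1-\delta$, we have $\rho=1-\delta$, and we may take $\theta=1/2$. With $G(t)=1-H(t\mathbf 1_B)$, inequality (5) is equivalent to

$$\Psi:=G(y)-\rho f(B)+\delta\,\frac{1-y}y\ge0.$$

We can also write

$$\Psi=G(1)-\rho f(B)+\int_y^1\Big(\frac\delta{t^2}-G'(t)\Big)dt.$$

Let the two utilities be $u\ge u'$, padding with zeros if needed. For $u'\in[0,u]$, every $h(\nu)$ is convex in $u'$ and $f(B)$ is affine in $u'$. So $\Psi$ is concave in $u'$, and two cases suffice.

*(Case 1: $u'=u$.)* Here $G(t)=u\Pr(\xi_{2t}\ge1)+u(1-u)\Pr(\xi_{2t}\ge2)$, so $G'(t)\le e^{-2t}(1+t)$. The function $t^2e^{-2t}(1+t)$ increases on $[0,1]$ to the value $\delta$. The integral is therefore nonnegative, and $G(1)\ge\rho f(B)$ by Lemma 3.

*(Case 2: $u'=0$.)* Now $\Psi$ is concave in $u$ and nonnegative at $u=0$, so it suffices to take $u=1/2$. Then $t^2G'(t)=t^2e^{-t}(2+t)/4\le3/(4e)$ on $[0,1]$. Since $\delta>0.98\cdot3/(4e)$, the integrand is at least $-0.02\,G'(t)$. As $G(1)=3/4-1/e<1/2$, the integral is at least $-0.01$. Finally, $G(1)-\rho/2=1/4-1/e+1/e^2>0.017$. □

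## Appendix D: Proof of Theorem 4

Write $\lambda=\lambda_d$. We first show that

$$1-(1-a/d)^d\ge(1-\lambda)(1-e^{-a})+\lambda a\qquad(0\le a\le1).\tag{14}$$

Let $\chi(a)=e^a[(1-a/d)^d-\lambda(1-a)]-(1-\lambda)$. Then $\chi(0)=\chi(1)=0$, and

$$\chi'(a)=ae^a\big[\lambda-(1-a/d)^{d-1}/d\big].$$

The bracket is nondecreasing, so $\chi'$ can change sign only from negative to positive. Hence $\chi\le0$ on $[0,1]$, which is (14).

Fix a request. Let $\mu$ be its distribution in the computed solution of (2), let $a$ be the vector of marginals, and let $b$ be as in (3). The inequality of arithmetic and geometric means and the constraints of (2) give $b_n\ge1-(1-a_n/d)^d$.

Let $1-e^{-a}$ denote the vector with entries $1-e^{-a_n}$. The segment from this vector to $a$ has a nonnegative direction, so $\hat f$ is concave on it. By monotonicity and (14),

$$\hat f(b)\ge(1-\lambda)\hat f(1-e^{-a})+\lambda\hat f(a).\tag{15}$$

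We bound the first term with the Poisson clock argument of [4]. Let $A_t$ contain each $n$ independently with probability $1-e^{-ta_n}$, and put $\phi(t)=\mathbb Ef(A_t)$. Submodularity and monotonicity give

$$\phi'(t)=\sum_na_n\,\mathbb E\big[f(A_t\cup\{n\})-f(A_t)\big]\ge\mathbb E_\mu f(B)-\phi(t).$$

Since $\phi(0)=0$, it follows that $\hat f(1-e^{-a})=\phi(1)\ge(1-1/e)\,\mathbb E_\mu f(B)$.

Lemma 5, with weights $(\alpha,\beta)$, bounds the second term of (15). Together, the two bounds show that $\hat f(b)$ is at least the expected list value under the weights $(\alpha',\beta')$. Summing over requests and applying Lemma 1 as in the proof of Theorem 1 gives the stated guarantee. The final claims follow from Lemma 4. □
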